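\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\II}{\mathcal I}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title[Transportation inequalities for the stochastic wave equation]{Transportation cost-information inequalities for the three-dimensional stochastic wave equation with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider the stochastic wave equation on $[0,T]\times\rr^3$ with a Lipschitz drift, a bounded Lipschitz diffusion coefficient, regular initial data and a spatial covariance of Riesz type of order $\beta\in(0,2)$. We prove Talagrand's $T_2$ inequality for the unweighted norm $\sup_t\|\cdot\|_{L^p(\rr^3)}$, $6/\beta\le p<\infty$, with a constant independent of the initial data. The exponent $6/\beta$ cannot be lowered in general. For the uniform norm with weight $(\log(e+|x|))^{-1/2}$, and coefficients with H\"older derivatives, we prove $T_q$ for every $q<2$, and $T_2$ up to the square of an iterated logarithm of the inverse entropy. An example shows that in the uniform norm, unlike for additive noise, not even $T_1$ need hold with a constant independent of the initial data.

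\vskip0.3cm
\noindent{\bf Keywords:} Stochastic wave equation; Multiplicative noise; Transportation cost-information inequality; Concentration of measure.

\vskip0.3cm
\noindent{\bf MSC:} 60H15; 60E15.

\section{Introduction}

This paper is concerned with transportation inequalities for the law of the solution of
\begin{equation}\label{SPDE}
\begin{cases}
\big(\frac{\partial^2}{\partial t^2}-\Delta\big)u(t,x)=b(u(t,x))+\sigma(u(t,x))\dot F(t,x),\\
u(0,x)=\nu_1(x),\qquad \frac{\partial}{\partial t}u(0,x)=\nu_2(x),
\end{cases}
\end{equation}
where $(t,x)\in[0,T]\times\rr^3$. The functions $b$ and $\sigma$ are Lipschitz, and $\sigma$ is bounded. The Gaussian noise $\dot F$ is white in time, and its spatial covariance is a bounded regular multiple of $|x|^{-\beta}$, $0<\beta<2$.

Random field solutions in dimension three were constructed by Dalang \cite{Dal}. Their H\"older regularity was obtained by Dalang and Sanz-Sol\'e \cite{DS} and by Hu, Huang and Nualart \cite{HHN}. Huang and Tao \cite{HT} have recently treated coefficients of slightly superlinear growth. The difficulty common to these works is that the fundamental solution is a measure carried by a sphere.

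We fix some terminology. Let $E$ be a Polish space and let $d:E\times E\to[0,\infty]$ be a lower semicontinuous pseudo-metric. For probability measures $\mu,\mu'$ on $E$ and $q\ge1$, put
$$
W_{q,d}(\mu',\mu)=\inf_\pi\Big(\int d^q\,d\pi\Big)^{1/q},
$$
where $\pi$ runs over the couplings of $\mu'$ and $\mu$. The relative entropy $\mathbf H(\mu'|\mu)$ equals $\int\log\frac{d\mu'}{d\mu}\,d\mu'$ if $\mu'\ll\mu$, and $+\infty$ otherwise.

\begin{definition}
We say that $\mu$ satisfies $\mathbf T_q(C)$ for $d$ if $W_{q,d}(\mu',\mu)^2\le 2C\,\mathbf H(\mu'|\mu)$ for every $\mu'$.
\end{definition}

Talagrand \cite{Tal} proved $\mathbf T_2$ for Gaussian measures. We refer to \cite{BG,Led,OV} for the links with concentration and logarithmic Sobolev inequalities. The approach through Girsanov's theorem is due to Feyel and \"Ust\"unel \cite{FU} on Wiener space and to Djellout, Guillin and Wu \cite{DGW} for diffusions. Khoshnevisan and Sarantsev \cite{KS} applied it to parabolic equations. For heat equations with multiplicative noise on bounded domains, $\mathbf T_2$ in the uniform norm was proved by Shang and Zhang \cite{SZ} and by Shang and Wang \cite{SW}. Li, Shang and Zhang \cite{LSZ} treated the whole line in weighted norms.

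Less is known for \eqref{SPDE}. Li and Wang \cite[Theorem 2.1]{LW18} proved that for additive noise, $\sigma\equiv1$, the law of $u$ satisfies $\mathbf T_2(C)$ for the uniform norm, with $C$ independent of the initial data. The journal version \cite{LW20} establishes $\mathbf T_2$ for a weighted $L^2$-norm. We know of no result for nonconstant $\sigma$ in a uniform norm, or in an unweighted norm on $\rr^3$. Under Hypothesis (H) below we prove the following.

\begin{enumerate}
\item $\mathbf T_2$ holds for $\sup_t\|\cdot\|_{L^p(\rr^3)}$ whenever $6/\beta\le p<\infty$, uniformly in the initial data, and it can fail for every $p<6/\beta$. This implies $\mathbf T_2$ for every weighted $L^2$-norm with a bounded integrable weight.
\item For the uniform norm with weight $(\log(e+|x|))^{-1/2}$, $\mathbf T_1$ holds. If $b'$ and $\sigma'$ are H\"older continuous, then $\mathbf T_q$ holds for all $q<2$, and $W_2^2\le C\,\mathbf H\,(\log\log(e^e+1/\mathbf H))^2$.
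\item The theorem of \cite{LW18}, with its constant independent of the data, is false for $b=0$ and $\sigma=\varepsilon\cos$ with $\varepsilon$ small. The reason is the focusing of waves.
\end{enumerate}
The second result falls short of $\mathbf T_2$ by the iterated logarithm. We do not know whether this factor, or the weight, can be removed for fixed initial data.

We use the Girsanov coupling of \cite{DGW,LW18}. As in \cite{SZ}, we pass from high moments to second moments by a stopping argument, which goes back to Lenglart \cite{Len}. Two further ingredients are needed. First, the effects of the Girsanov drift on different unit cubes are summable in $\ell^{6/\beta}$, which removes the need for an integrable weight. Second, the convolution of two light cones has a square integrable density, which makes our constants polynomial in the order of the moment.

Section 2 gives the framework and the statements. Section 3 contains the proofs.

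\section{Framework and main results}

\subsection{Framework}
Let $f$ be an even, nonnegative definite function on $\rr^3$, the spatial covariance of $\dot F$. Apart from the presence of $\sigma$, our assumptions are those of \cite{LW18}.

\vskip0.2cm
{\bf Hypothesis (H)}:
\begin{itemize}
\item[(H.1)] $b$ and $\sigma$ are Lipschitz, and $\sigma$ is bounded.
\item[(H.2)] $f(x)=\varphi(x)|x|^{-\beta}$ with $\beta\in(0,2)$. The function $\varphi\in\mathcal C^1(\rr^3)$ is positive and bounded, with a bounded H\"older continuous gradient.
\item[(H.3)] $\nu_1\in\mathcal C^2(\rr^3)$, the functions $\nu_1,\nabla\nu_1,\nu_2$ are bounded, and $\Delta\nu_1,\nu_2$ are H\"older continuous.
\end{itemize}
H\"older continuity is always meant globally.

Let $\HH$ be the completion of the Schwartz space for the inner product
$$
\langle\psi,\psi'\rangle=\iint\psi(y)f(y-y')\psi'(y')\,dy\,dy'.
$$
We identify the noise with a cylindrical Wiener process $B$ on $\HH$, defined on $(\Omega,\mathcal F,\pp)$ and equipped with its augmented filtration. Write $d\omega$ for the uniform probability on the unit sphere. For $r\ge0$ and $x\in\rr^3$, the wave kernel $G_{r,x}$ is the measure given by
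$$
\int g\,dG_{r,x}=r\int g(x+r\omega)\,d\omega .
$$
Polar coordinates give
\begin{equation}\label{sphere}
\sup_{y\in\rr^3}\int|y+r\omega|^{-a}d\omega\le C_ar^{-a},\qquad 0<a<2,
\end{equation}
and show that $G_{r,0}*G_{r',0}$ has the density
\begin{equation}\label{conv}
k_{r,r'}(y)=\frac1{8\pi|y|}\one_{\{|r-r'|\le|y|\le r+r'\}};
\end{equation}
see \cite[Lemma 6.4]{HHN}. By \eqref{sphere} and mollification, $gG_{r,x}\in\HH$ for every locally bounded Borel function $g$. The inner product of two such measures is the double integral of $f(y-y')$ against them.

For a predictable field $Z$, set
$$
\DD Z(t,x)=\int_0^t\!\!\int Z(s,y)\,G_{t-s,x}(dy)\,ds,\qquad
\II Z(t,x)=\int_0^t\langle Z(s)G_{t-s,x},dB_s\rangle .
$$
We always take jointly measurable versions. See \cite{DQ} for the equivalence with integrals against martingale measures. Equation \eqref{SPDE} means
\begin{equation}\label{mild}
u=u_0+\DD b(u)+\II\sigma(u),
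\end{equation}
where
$$
u_0(t,x)=\int(\nu_1+t\nu_2)(x+t\omega)\,d\omega+\frac{t^2}{4\pi}\int_{|y|\le1}\Delta\nu_1(x+ty)\,dy .
$$
Under (H.3), $\Delta\nu_1$ is bounded, since it is H\"older continuous and has bounded averages over unit balls. Hence $u_0$ is bounded and H\"older continuous on $[0,T]\times\rr^3$. Under (H), equation \eqref{mild} has a unique solution, obtained by Picard iteration. It has a continuous version, and $\sup_{t,x}\ee|u(t,x)|^m<\infty$ for all $m$; see \cite{DQ,DS,HHN}.

\subsection{Main results}
Let $\pp_\nu$ be the law of $u$ on $\mathcal C([0,T]\times\rr^3)$, with the topology of locally uniform convergence. We use the distances induced by
$$
\|g\|_{\infty,p}=\sup_{t\le T}\|g(t,\cdot)\|_{L^p(\rr^3)},\qquad
\|g\|_*=\sup_{t\le T,\ x\in\rr^3}\frac{|g(t,x)|}{\sqrt{\log(e+|x|)}} .
$$
They may take the value $+\infty$, as does the uniform distance of \cite{LW18}. Put
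$$
p_0=6/\beta>3,\qquad p_1=\max(4,p_0).
$$

\begin{thm}\label{thmA}
Assume {\rm(H)}.
\begin{itemize}
\item[(a)] For each $p\in[p_0,\infty)$ there is $C_p$ such that $\pp_\nu$ satisfies $\mathbf T_2(C_p)$ for $\|\cdot\|_{\infty,p}$.
\item[(b)] There is $C$ such that, for all $p\in[p_1,\infty)$, $\pp_\nu$ satisfies $\mathbf T_2(Cp^2)$ for the norm of $L^p([0,T]\times\rr^3)$.
\item[(c)] If $\varphi\equiv1$, $b\equiv0$, $\sigma\equiv1$ and $1\le p<p_0$, then $\mathbf T_1(C)$ for $\|\cdot\|_{\infty,p}$ fails for every $C$.
\end{itemize}
The constants in {\rm(a)} and {\rm(b)} do not depend on $\nu=(\nu_1,\nu_2)$.
\end{thm}

When $\sigma$ is constant, the proof of (a) also covers $p=\infty$, which is the case treated in \cite{LW18}. The next two theorems concern this endpoint for general $\sigma$.

\begin{thm}\label{thmB}
Assume {\rm(H)}. For a probability measure $\qq$, write $H=\mathbf H(\qq|\pp_\nu)$.
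\begin{itemize}
\item[(a)] There is $C$ such that $\pp_\nu$ satisfies $\mathbf T_1(C)$ for $\|\cdot\|_*$ and, whenever $0<H<\infty$,
$$
W_{2,\|\cdot\|_*}(\qq,\pp_\nu)^2\le CH\big(\log(e+1/H)\big)^2 .
$$
\item[(b)] Suppose also that $b$ and $\sigma$ have H\"older continuous derivatives. Then, for every $q\in[1,2)$, $\pp_\nu$ satisfies $\mathbf T_q(C_q)$ for $\|\cdot\|_*$ with some $C_q$. Moreover, there is $C$ such that, whenever $0<H<\infty$,
$$
W_{2,\|\cdot\|_*}(\qq,\pp_\nu)^2\le CH\big(\log\log(e^e+1/H)\big)^2 .
$$
\end{itemize}
\end{thm}

In particular, these inequalities hold for the unweighted uniform norm on any compact set. Their constants depend on $\nu$, and this cannot be avoided.

\begin{thm}\label{thmC}
Assume {\rm(H.2)}. Let $b\equiv0$ and $\sigma=\varepsilon\cos$, with $\varepsilon>0$ small enough. For every $C>0$ there are $\nu_1,\nu_2\in\mathcal C_c^\infty(\rr^3)$ such that $\pp_\nu$ does not satisfy $\mathbf T_1(C)$ for the seminorm $\sup_{t\le T}|g(t,0)|$. For these data, $\mathbf T_1(C)$ and $\mathbf T_2(C)$ also fail for $\|\cdot\|_*$ and for the uniform norm.
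\end{thm}

By the argument of Bobkov and G\"otze \cite{BG}, $\mathbf T_1(C)$ implies
\begin{equation}\label{BG}
\ee\, e^{\Phi(u)-\ee\Phi(u)}\le e^{C\|\Phi\|_{\rm Lip}^2/2},\qquad
\Var\Phi(u)\le C\|\Phi\|_{\rm Lip}^2
\end{equation}
for every integrable Borel function $\Phi$ that is Lipschitz for the distance in question. This gives the following consequences.

\begin{cor}
Assume {\rm(H)}.
\begin{itemize}
\item[(a)] The bounds \eqref{BG} hold, with suitable constants, for $\|\cdot\|_*$ and for $\|\cdot\|_{\infty,p}$, $p_0\le p<\infty$.
\item[(b)] Let $V:\rr\to\rr$ be $1$-Lipschitz, and let $M_\rho(t)$ be the average of $V(u(t,\cdot))$ over a ball of radius $\rho$. There is $c>0$, independent of $\nu$, $V$, $\rho$ and $t\le T$, such that
$$
\pp\big(|M_\rho(t)-\ee M_\rho(t)|>r\big)\le2\exp(-c\rho^\beta r^2),\qquad r\ge0 .
$$
\end{itemize}
\end{cor}

Part (b) follows from (a) because, by H\"older's inequality, the average is $C\rho^{-\beta/2}$-Lipschitz for $\|\cdot\|_{\infty,p_0}$. The scale $\rho^{-\beta/2}$ is that of Ebina's central limit theorem for the Riesz kernel \cite{Eb}.

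\section{The proofs}

We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$, $m\ge2$. Constants $c,C$ may depend on $T,f,b,\sigma$, and in Section \ref{secB} also on $\nu$. Dependence on $m$, $p$ or $q$ is shown by a subscript. For $j\in\mathbb Z^3$, let $Q_j$ be the unit cube centred at $j$, and let
$$
\Gamma_j=\{(t,x):0\le t\le T,\ |x-j|\le2+T-t\}.
$$
This set contains $[0,T]\times Q_j$ and the backward light cone of each of its points.

\subsection{Some lemmas}
Put $\kappa=(2-\beta)/2$ and $f_1=f+1$. On bounded sets, $f_1(y)\le C|y|^{-\beta}$. To treat $\DD$ and $\II$ together, we use the energy
$$
\En(\mu)=\|\mu\|_\HH^2+\mu(\rr^3)^2=\iint f_1(y-y')\,\mu(dy)\mu(dy').
$$
The first lemma is a simple form, with nonoptimal exponents, of estimates found in \cite{DS,HHN}.

\begin{lem}\label{kernel}
Let $r,r'\in[0,T]$ and $x,e\in\rr^3$, with $|r-r'|+|e|\le\eta\le1$. Put $x'=x+e$. For locally bounded Borel functions $g,\tilde g$,
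\begin{align}
\En(gG_{r,x})&\le Cr^{2-\beta}\int g(x+r\omega)^2d\omega,\label{K1}\\
\En(gG_{r,x}-\tilde gG_{r',x'})&\le C\int|g(x+r\omega)-\tilde g(x'+r'\omega)|^2d\omega\label{K2}\\
&\qquad+C\eta^\kappa\int\tilde g(x'+r'\omega)^2d\omega,\notag\\
\int_{\rr^3}\En(gG_{r,x}-gG_{r',x+e})\,dx&\le C\eta^\kappa\|g\|_{L^2(\rr^3)}^2.\label{K3}
\end{align}
\end{lem}

\begin{proof}
Inequality \eqref{K1} follows from \eqref{sphere} and $2|g(y)g(y')|\le g(y)^2+g(y')^2$.

For \eqref{K2}, let $\zeta(\omega)=\tilde g(x'+r'\omega)$, $\mu=r\int\zeta(\omega)\delta_{x+r\omega}\,d\omega$ and $\mu'=\tilde gG_{r',x'}$. By \eqref{K1}, $\En(gG_{r,x}-\mu)$ is bounded by the first term on the right. It remains to show that $\En(\mu-\mu')\le C\eta^\kappa\int\zeta^2d\omega$. If $r\wedge r'\le2\eta$, this follows from \eqref{K1}. Otherwise $r$ and $r'$ are comparable, and $\En(\mu-\mu')$ is the quadratic form in $\zeta$ with the symmetric kernel
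\begin{align*}
K(\omega,\omega')={}&\big[r^2f_1(r\omega-r\omega')-rr'f_1(r\omega-r'\omega'-e)\big]\\
&+\big[r'^2f_1(r'\omega-r'\omega')-rr'f_1(r'\omega-r\omega'+e)\big].
\end{align*}
In each bracket the two arguments differ by at most $\eta$. On bounded sets,
$$
|f_1(y)-f_1(y')|\le C|y-y'|^\kappa\big(|y|^{-\beta-\kappa}+|y'|^{-\beta-\kappa}\big).
$$
To see this, use $|\nabla f(y)|\le C|y|^{-\beta-1}$ when $|y-y'|<(|y|\wedge|y'|)/2$, and the bound on $f$ otherwise. Since $\beta+\kappa<2$, \eqref{sphere} gives
$$
\sup_\omega\int|K(\omega,\omega')|\,d\omega'\le C(\eta r^{1-\beta}+\eta^\kappa r^{2-\beta-\kappa})\le C\eta^\kappa .
$$
Schur's test proves \eqref{K2}.

By \eqref{conv}, for $g\in L^2$ the left side of \eqref{K3} equals $\iint g(y)g(y')(f_1D)(y-y')\,dy\,dy'$, where
$$
D(y)=k_{r,r}(y)+k_{r',r'}(y)-k_{r,r'}(y-e)-k_{r,r'}(y+e).
$$
By Young's inequality and symmetry, it suffices to show that
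$$
\int_{|y|\le2T+1}|y|^{-\beta}\,|k_{r,r}(y)-k_{r,r'}(y+e)|\,dy\le C\eta^\kappa .
$$
The ball $|y|\le3\eta$ contributes at most $C\eta^{2-\beta}$. Outside this ball, the two indicators can differ only on the shell $||y|-2r|\le\eta$, which contributes at most $C(\eta+\eta^{2-\beta})$. Elsewhere the integrand is at most $C\eta|y|^{-\beta-2}\le C\eta^\kappa|y|^{-\beta-1-\kappa}$, and $\beta+1+\kappa<3$.
\end{proof}

The Burkholder--Davis--Gundy inequality in a Hilbert space holds with constant $C\sqrt m$; see \cite{Sei}. Apply it in $L^2(\lambda)$, where $\lambda$ is a finite measure on a set of parameters $z$. For predictable measure-valued integrands $\mu^1,\mu^2$ we obtain
\begin{multline}\label{BDG}
\bigg\|\,\Big\|\int_0^T\mu^1_{s,z}(\rr^3)\,ds+\int_0^T\langle\mu^2_{s,z},dB_s\rangle\Big\|_{L^2(\lambda)}\bigg\|_m\\
\le C\sqrt m\sum_{i=1}^2\bigg\|\Big(\iint\En(\mu^i_{s,z})\,ds\,\lambda(dz)\Big)^{1/2}\bigg\|_m .
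\end{multline}
A Dirac mass $\lambda$ gives the scalar inequality.

\begin{lem}\label{twostep}
Let $Y,Y_0$ be measurable fields and $Z_1,Z_2$ predictable fields on $\Gamma_j$. Suppose that $\sup_{\Gamma_j}\|Y\|_m<\infty$ and that, almost surely at each point of $\Gamma_j$,
$$
|Y|\le|Y_0|+|\DD Z_1+\II Z_2|,\qquad |Z_1|+|Z_2|\le C|Y|.
$$
Put $a=\sup_{\Gamma_j}\|Y_0\|_m$. Then
$$
\sup_{\Gamma_j}\|Y\|_m\le C_m\,a,\qquad
\sup_{\Gamma_j}\|Y\|_m\le Cm\Big(a+\big\|\,\|Y\|_{L^4(\Gamma_j)}\big\|_m\Big).
$$
\end{lem}

\begin{proof}
For $z=(t,x)$, define a measure $\lambda_z$ on the backward cone of $z$ by
\begin{equation}\label{lambda}
\int g\,d\lambda_z=\int_0^t(t-s)^{2-\beta}\int g(s,x+(t-s)\omega)\,d\omega\,ds .
\end{equation}
For a finite measure $\lambda$ on $\Gamma_j$, put $\lambda^+=\int\lambda_z\,\lambda(dz)$. By \eqref{BDG} and \eqref{K1},
\begin{equation}\label{step}
\big\|\,\|Y\|_{L^2(\lambda)}\big\|_m\le\lambda(\Gamma_j)^{1/2}a+C\sqrt m\,\big\|\,\|Y\|_{L^2(\lambda^+)}\big\|_m .
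\end{equation}
Taking $\lambda=\delta_z$ and using the inequalities of Minkowski and Gronwall gives the first bound.

For the second, apply \eqref{step} to $\delta_z$ and then to $\lambda_z$:
$$
\|Y(z)\|_m\le C\sqrt m\,a+Cm\,\big\|\,\|Y\|_{L^2(\lambda_z^+)}\big\|_m .
$$
By \eqref{conv}, $\lambda_z^+$ is carried by the points $(t-s,x+y)$ with $|y|\le s\le t$, and its density there is
$$
\frac1{8\pi|y|}\int_{(s-|y|)/2}^{(s+|y|)/2}\big(r(s-r)\big)^{1-\beta}dr\le Cs^{2-2\beta}.
$$
Indeed, the integrand is comparable to $s^{2-2\beta}$ if $|y|\le s/2$, and otherwise we may extend the integral to $[0,s]$. The density is square integrable, uniformly in $z$, because $\int_0^Ts^{7-4\beta}ds<\infty$. Hence $\|Y\|_{L^2(\lambda_z^+)}\le C\|Y\|_{L^4(\Gamma_j)}$.
\end{proof}

To measure the size of $h\in\HH$ near $Q_j$, set
$$
N_j(h)=\sup\big\{|\langle gG_{r,x},h\rangle|:\ |g|\le1,\ 0\le r\le T,\ |x-j|\le T+2\big\}.
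$$
By \eqref{K1}, $N_j$ is a continuous seminorm on $\HH$.

\begin{lem}\label{HLS}
For every $h\in\HH$, $\big(\sum_jN_j(h)^{p_0}\big)^{1/p_0}\le C\|h\|_\HH$.
\end{lem}

\begin{proof}
For each $j$, let $\mu_j$ be one of the measures in the definition of $N_j$. Then
$$
|\langle\mu_j,\mu_k\rangle|\le C(1+|j-k|)^{-\beta}.
$$
This follows from \eqref{K1} when $|j-k|\le8T+8$, and from $f(y)\le C|y|^{-\beta}$ otherwise. The exponent $p_0'$ conjugate to $p_0$ satisfies $2/p_0'+\beta/3=2$. Thus the Hardy--Littlewood--Sobolev inequality \cite[Theorem 4.3]{LL} reads
$$
\iint|\psi(y)\psi(y')|\,|y-y'|^{-\beta}dy\,dy'\le C\|\psi\|_{L^{p_0'}}^2 .
$$
Apply it to $\psi=\sum c_j\one_{Q_j}$, with $(c_j)$ finitely supported. We get $\|\sum c_j\mu_j\|_\HH\le C\|c\|_{\ell^{p_0'}}$. By duality, $\|(\langle\mu_j,h\rangle)_j\|_{\ell^{p_0}}\le C\|h\|_\HH$. Now take the supremum over the $\mu_j$.
\end{proof}

The next lemma is a form of Lenglart's inequality \cite{Len}; compare \cite{SZ}.

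\begin{lem}\label{leng}
Let $X\ge0$ be a measurable process, and let $A$ be continuous, adapted and nondecreasing, with $A_0=0$. Suppose that $\ee X_\tau^m\le\ee A_\tau^m$ for all stopping times $\tau\le T$. Then, for all such $\tau$ and $0<q<m$,
$$
\ee X_\tau^q\le\Big(2+\frac q{m-q}\Big)\ee A_\tau^q .
$$
\end{lem}

\begin{proof}
Use the hypothesis at $\tau\wedge\inf\{t:A_t\ge a\}$. This gives
$$
\pp(X_\tau>a)\le\pp(A_\tau\ge a)+a^{-m}\ee(A_\tau\wedge a)^m .
$$
Integrate against $qa^{q-1}da$.
\end{proof}

Finally we recall the Girsanov representation of the entropy; see \cite[Theorem 5.6]{DGW}, \cite[Lemma 3.1]{KS} and \cite[Lemma 3.1]{SW}.

\begin{lem}\label{gir}
Let $H=\mathbf H(\qq|\pp_\nu)<\infty$ and $\widetilde\qq=\frac{d\qq}{d\pp_\nu}(u)\,\pp$. There is a predictable $\HH$-valued process $h$ such that $\widetilde B_t=B_t-\int_0^th_s\,ds$ is a cylindrical Wiener process under $\widetilde\qq$, and
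$$
\ee^{\widetilde\qq}\int_0^T\|h_s\|_\HH^2\,ds=2H .
$$
\end{lem}

\subsection{The proof of Theorem \ref{thmA}}\label{secA}
\emph{Step 1: the coupling.}
Fix $\qq$ with $H<\infty$. In Steps 1--3, expectations refer to $\widetilde\qq$, and $\II$ is taken with respect to $\widetilde B$. Let $v$ be the solution of \eqref{mild} driven by $\widetilde B$. Then $u$ has law $\qq$ and $v$ has law $\pp_\nu$. The difference $w=u-v$ satisfies
\begin{equation}\label{w}
w=\DD Z_1+\II Z_2+J,\qquad J(t,x)=\int_0^t\langle\sigma(u(s))G_{t-s,x},h_s\rangle\,ds,
\end{equation}
where $Z_1=b(u)-b(v)$ and $Z_2=\sigma(u)-\sigma(v)$. The field $J$ is continuous by \eqref{K2}, so \eqref{w} provides a continuous version of $\II Z_2$. Put
$$
R_t=\Big(\int_0^t\|h_s\|_\HH^2ds\Big)^{1/2},\quad
A_j(t)=\int_0^tN_j(h_s)\,ds,\quad
S_j(t)=\|w\|_{L^4(\Gamma_j\cap\{s\le t\})}.
$$
Then $\ee R_T^2=2H$. Since $\sigma$ is bounded, the definition of $N_j$, Lemma \ref{HLS} and Minkowski's inequality give
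\begin{equation}\label{A}
|J(t,x)|\le CA_j(t)\ \text{ on }\Gamma_j,\qquad
\Big(\sum_jA_j(t)^p\Big)^{1/p}\le CR_t\quad(p\ge p_0).
\end{equation}
If $\sigma$ is constant, then $Z_2=0$, and Gronwall's lemma gives $\sup_{\Gamma_j}|w|\le CA_j(T)$. This proves (a) in that case, for $p=\infty$ as well.

In general, let $\tau\le T$ be a stopping time and put $Z_i^\tau(s,y)=Z_i(s,y)\one_{s\le\tau}$. By the local property of stochastic integrals, $\II Z_2(t,x)=\II Z_2^\tau(t,x)$ almost surely on $\{t\le\tau\}$. Apply Lemma \ref{twostep} with $Y=w\one_{t\le\tau}$, $Y_0=CA_j(\tau)$ and the fields $Z_i^\tau$. We obtain
\begin{align}
\sup_{\Gamma_j}\|w\one_{t\le\tau}\|_m&\le C_m\|A_j(\tau)\|_m,\label{loc1}\\
\sup_{\Gamma_j}\|w\one_{t\le\tau}\|_m&\le Cm\big(\|A_j(\tau)\|_m+\|S_j(\tau)\|_m\big).\label{loc2}
\end{align}
To meet the finiteness assumption of the lemma, first stop also when $|w|$ reaches $n$ on the compact set $\Gamma_j$. Then let $n\to\infty$ by monotone convergence.

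\emph{Step 2: proof of {\rm(b)}.}
Let $p\ge p_0$ and $X^{(p)}_t=\|w\|_{L^p([0,t]\times\rr^3)}$. Integrate the $p$-th power of \eqref{loc1}, with $m=p$, over $[0,T]\times Q_j$, and sum over $j$. By \eqref{A}, $\ee(X^{(p)}_\tau)^p\le C_p\ee R_\tau^p$. Lemma \ref{leng} yields
\begin{equation}\label{Lp}
\ee(X^{(p)}_T)^2\le C_pH .
\end{equation}
In particular $X^{(p_1)}$ is finite and continuous. The sets $\Gamma_j$ have bounded overlap and $p_1\ge4$, so $\|(S_j(t))_j\|_{\ell^{p_1}}\le CX_t^{(p_1)}$. For $m\ge p_1$, summing \eqref{loc2} in the same way gives
$$
\ee(X^{(m)}_\tau)^m\le(Cm)^m\,\ee\big(R_\tau+X^{(p_1)}_\tau\big)^m .
$$
Lemma \ref{leng} and \eqref{Lp} now give
\begin{equation}\label{Lm}
\ee\|w\|_{L^m([0,T]\times\rr^3)}^2\le Cm^2H,\qquad m\ge p_1 .
\end{equation}
This proves (b).

\emph{Step 3: proof of {\rm(a)}.}
Fix $p\ge p_0$. For all $t$ we have $\|\DD Z_1(t)\|_{L^p}\le CX_T^{(p)}$ and $\|J(t)\|_{L^p}\le CR_T$. So it remains to estimate $\II Z_2$.

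Let $m=4p/\kappa$ and $a=\|A_j(\tau)\|_m$. For $|t-t'|\le1$, put $\Delta I=\II Z_2^\tau(t)-\II Z_2^\tau(t')$. On $Q_j$, only the restriction of $Z_2^\tau$ to $\Gamma_j$ enters $\Delta I$. Combine \eqref{BDG} and \eqref{loc1}, first with \eqref{K1} and then with \eqref{K3}:
$$
\big\|\,\|\Delta I\|_{L^m(Q_j)}\big\|_m\le C_pa,\qquad
\big\|\,\|\Delta I\|_{L^2(Q_j)}\big\|_m\le C_p|t-t'|^{\kappa/2}a .
$$
Write $1/p=\theta/2+(1-\theta)/m$. Then $\theta\ge1/p$, and H\"older's inequality gives
$$
\big\|\,\|\Delta I\|_{L^p(Q_j)}\big\|_m\le C_p|t-t'|^{\kappa/(2p)}a .
$$
Since $\kappa/(2p)>1/m$, Kolmogorov's criterion in $L^p(Q_j)$ shows that
$$
\ee\sup_{t\le\tau}\|\II Z_2(t)\|_{L^p(Q_j)}^m\le C_p\,\ee A_j(\tau)^m .
$$
By Lemma \ref{leng}, the same inequality holds with the power $p$ in place of $m$. Summing it over $j$ and using \eqref{A}, we get
$$
\ee\sup_{t\le\tau}\|\II Z_2(t)\|_{L^p(\rr^3)}^p\le C_p\,\ee R_\tau^p .
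$$
A second use of Lemma \ref{leng} gives $\ee\|\II Z_2\|_{\infty,p}^2\le C_pH$. Hence $\ee\|w\|_{\infty,p}^2\le C_pH$.

\emph{Step 4: proof of {\rm(c)}.}
Let $O_\rho$ be the ball of radius $\rho>2T$ centred at the origin, and let $\Phi(g)=\int_{O_\rho}g(T,x)\,dx$. This function is $C\rho^{3-3/p}$-Lipschitz for $\|\cdot\|_{\infty,p}$. Since $\one_{O_\rho}*G_{r,0}\ge r\one_{O_{\rho/2}}$ for $r\le T$, and $f\ge0$, we have under $\pp$
$$
\Var\Phi(u)=\int_0^T\|\one_{O_\rho}*G_{r,0}\|_\HH^2\,dr\ge c\rho^{6-\beta}.
$$
As $\rho\to\infty$, \eqref{BG} forces $6-\beta\le6-6/p$, that is, $p\ge p_0$.\qed

\subsection{The proof of Theorem \ref{thmB}}\label{secB}
Put $L_j=\log(e+|j|)$ and $D_j=[0,T]\times(j+[-T-2,T+2]^3)$, so that $\Gamma_j\subset D_j$. Let $[g]_{\gamma,D}$ be the $\gamma$-H\"older seminorm of $g$ on $D$. We use two standard facts, for $D=D_j$ or $D=[0,T]\times Q_j$.

The first is Kolmogorov's criterion. If $m\ge8/\gamma$ and $\|g(z)-g(z')\|_m\le a|z-z'|^{2\gamma}$ on $D$, then $g$ has a continuous version with
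\begin{equation}\label{Kol}
\big\|[g]_{\gamma,D}\big\|_m\le C_\gamma a .
\end{equation}
The constant does not depend on $m$, because the chaining series is dominated by a multiple of $\sum_n2^{-n\gamma/2}$. The second fact follows by averaging over a $\delta$-neighbourhood of a point:
\begin{equation}\label{interp}
\sup_D|g|\le C\delta^{-4/m}\|g\|_{L^m(D)}+\delta^\gamma[g]_{\gamma,D},\qquad0<\delta\le1 .
\end{equation}

Choose $\alpha\in(0,\kappa/12]$ such that $u_0$ is H\"older continuous of order $6\alpha$, and set
$$
\Lambda(g)=\sup_jL_j^{-3}[g]_{\alpha,D_j}.
$$

\begin{lem}\label{tails}
Under $\pp$, there is $c>0$ such that
$$
\ee\exp(c\|u\|_*^2)<\infty,\qquad\ee\exp\big(c\Lambda(u)^{1/3}\big)<\infty .
$$
\end{lem}

\begin{proof}
Let $m\ge8/\alpha$. Since $\sigma$ is bounded, $\|\II\sigma(u)(z)\|_m\le C\sqrt m$. Gronwall's lemma, applied to the drift term, gives
\begin{equation}\label{um}
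\sup_z\|u(z)\|_m\le C\sqrt m .
\end{equation}
For $e\in\rr^3$ with $|e|\le1$, put $u^e(t,x)=u(t,x+e)$ and $Y=u^e-u$. Then
$$
Y=Y_0+\DD\big(b(u^e)-b(u)\big)+\II\big(\sigma(u^e)-\sigma(u)\big),
$$
where
\begin{align*}
Y_0(t,x)={}&u_0(t,x+e)-u_0(t,x)\\
&+\int_0^t\big\langle\sigma(u(s))G_{t-s,x+e}-\sigma(u^e(s))G_{t-s,x},dB_s\big\rangle .
\end{align*}
For the last integrand, the first term on the right of \eqref{K2} vanishes. Hence $\|Y_0(z)\|_m\le C\sqrt m\,|e|^{6\alpha}$.

Next apply \eqref{BDG} and \eqref{K3} directly to \eqref{mild}, with $b(u)$ and $\sigma(u)$ restricted to $|y-j|\le T+3$. Together with \eqref{um}, this gives
$$
\big\|\,\|Y\|_{L^2(\Gamma_j)}\big\|_m\le Cm|e|^{6\alpha}.
$$
Also $\|\,\|Y\|_{L^8(\Gamma_j)}\|_m\le C\sqrt m$ by \eqref{um}. Since $\|Y\|_{L^4}\le\|Y\|_{L^2}^{1/3}\|Y\|_{L^8}^{2/3}$, the second bound of Lemma \ref{twostep} yields $\|Y(z)\|_m\le Cm^2|e|^{2\alpha}$.

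For general $z=(t,x)$ and $z'=(t',x')$, use \eqref{BDG} and \eqref{K2} with $r=(t-s)_+$ and $r'=(t'-s)_+$. The bound on spatial increments and \eqref{um} give
$$
\|u(z)-u(z')\|_m\le Cm^3|z-z'|^{2\alpha}.
$$
Now apply \eqref{Kol}, and then \eqref{interp} with $\delta=m^{-3/\alpha}$:
$$
\big\|[u]_{\alpha,D_j}\big\|_m\le Cm^3,\qquad\big\|\sup\nolimits_{D_j}|u|\big\|_m\le C\sqrt m .
$$
Thus each of the variables $[u]_{\alpha,D_j}^{1/3}$ and $\sup_{D_j}|u|^2$ exceeds $aL_j$ with probability at most $Ce^{-caL_j}$. For large $a$, the sum of these bounds over $j$ is at most $Ce^{-ca/2}$. As $\log(e+|x|)$ is comparable to $L_j$ on $Q_j$, the lemma follows.
\end{proof}

We return to the coupling of Section \ref{secA} and work under $\widetilde\qq$. For $\ell\ge1$, let
$$
E_\ell=\{\Lambda(u)\vee\Lambda(v)\le\ell\}.
$$

\begin{lem}\label{holder}
Suppose that $b'$ and $\sigma'$ are H\"older continuous of order $\theta\in(0,1]$, and put $\gamma=\alpha\theta/4$. For every $\ell\ge1$ there is a random variable $X$ such that
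$$
\ee X^2\le CH,\qquad[w]_{\gamma,[0,T]\times Q_j}\le\ell L_j^3X\quad\text{on }E_\ell\text{, for all }j .
$$
The constant $C$ does not depend on $\ell$ or $\qq$.
\end{lem}

\begin{proof}
Fix $m=\max(8/\gamma,2p_0)$ and put $\ell_j=\ell L_j^3$. Let $\rho_j$ be the infimum of the times $t$ at which the $\alpha$-H\"older seminorm of $u$ or $v$ on $D_j\cap\{s\le t\}$ exceeds $\ell_j$. Set $\rho_j=T$ if there is no such time.

Let $\tau\le\rho_j$ be a stopping time. Define $J^\tau$ by replacing $h_s$ with $h_s\one_{s\le\tau}$ in $J$, and put
$$
w^\tau=\DD Z_1^\tau+\II Z_2^\tau+J^\tau,\qquad a=\big\|(A_j(\tau)R_\tau)^{1/2}\big\|_m .
$$
Then $w^\tau=w$ up to time $\tau$. We may assume $a<\infty$. Since $A_j\le CR$, \eqref{loc1} shows that $\|w\one_{t\le\tau}\|_m\le Ca$ on $\Gamma_j$. By \eqref{BDG}, \eqref{K1} and \eqref{A}, also $\|w^\tau\|_m\le Ca$ there.

Fix $\eta\le1$, and let $d(t)$ be the supremum of $\|w^\tau(s,y)-w^\tau(s,y')\|_m$ over $(s,y),(s,y')\in\Gamma_j$ with $s\le t$ and $|y-y'|\le\eta$. We have $Z_2=w\int_0^1\sigma'(\xi u+(1-\xi)v)\,d\xi$, and similarly for $Z_1$. So for such points, with $s>0$,
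\begin{equation}\label{dZ}
\|Z_i^\tau(s,y)-Z_i^\tau(s,y')\|_m\le Cd(s)+C\ell_j\eta^{\alpha\theta}a .
\end{equation}

Let $z=(t,x)$ and $z'=(t',x')$ satisfy $|t-t'|+|x-x'|\le\eta$. Assume either that both lie in $\Gamma_j$ and $t=t'$, or that both lie in $[0,T]\times Q_j$. For $s\le t\vee t'$ we use \eqref{K2} with $r=(t-s)_+$ and $r'=(t'-s)_+$. All the points involved lie in $\Gamma_j$. Taking $g=\tilde g=\sigma(u(s))$, and recalling \eqref{A}, we find
$$
|J^\tau(z)-J^\tau(z')|\le C\min\big(A_j(\tau),\ell_j\eta^\alpha R_\tau\big)\le C\ell_j\eta^{\alpha/2}(A_j(\tau)R_\tau)^{1/2}.
$$
Taking $g=\tilde g=Z_i^\tau(s)$, and using \eqref{BDG} and \eqref{dZ}, we then get
$$
\|w^\tau(z)-w^\tau(z')\|_m^2\le C(\ell_j\eta^{2\gamma}a)^2+C\int_0^{t\vee t'}d(s)^2ds .
$$
The first case and Gronwall's lemma give $d(T)\le C\ell_j\eta^{2\gamma}a$. The second case and \eqref{Kol} then give
$$
\big\|[w]_{\gamma,[0,\tau]\times Q_j}\big\|_m\le C\ell_ja .
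$$

Set $X_t=\sup_j\ell_j^{-1}[w]_{\gamma,[0,t\wedge\rho_j]\times Q_j}$. For an arbitrary stopping time $\tau\le T$, apply the last bound to each $\tau\wedge\rho_j$. Since $m/2\ge p_0$, \eqref{A} gives
$$
\ee X_\tau^m\le C\,\ee\sum_j(A_j(\tau)R_\tau)^{m/2}\le C\,\ee R_\tau^m .
$$
By Lemma \ref{leng}, $\ee X_T^2\le CH$. On $E_\ell$ all the $\rho_j$ equal $T$, so we may take $X=X_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
\emph{Step 1: consequences of Lemma \ref{tails}.}
The coupling that leaves the common mass in place gives
$$
W_{1,\|\cdot\|_*}(\qq,\pp_\nu)\le\int\|g\|_*\,|\qq-\pp_\nu|(dg).
$$
The weighted Pinsker inequality of Bolley and Villani \cite{BV} states that, for measurable $\psi\ge0$,
$$
\Big(\int\psi\,d|\qq-\pp_\nu|\Big)^2\le2H\Big(1+\log\int e^{\psi^2}d\pp_\nu\Big).
$$
With Lemma \ref{tails}, this proves $\mathbf T_1$.

Let $\Xi$ be $\|\cdot\|_*^2$ or $\Lambda^{1/3}$. Apply the entropy inequality $\int\psi\,d\qq\le H+\log\int e^\psi d\pp_\nu$ to $\psi=c\,\Xi\one_{\Xi>a}$, with $c$ small. Since $v$ has law $\pp_\nu$, Lemma \ref{tails} gives
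\begin{equation}\label{ent}
\ee\big[\Xi(u);\Xi(u)>a\big]+\ee\big[\Xi(v);\Xi(v)>a\big]\le C(H+e^{-ca}),\qquad a\ge0 .
\end{equation}
In particular $\ee\|w\|_*^2\le C(1+H)$. This settles all the remaining assertions when $H\ge e^{-e}$, so we assume from now on that $0<H<e^{-e}$.

By \eqref{ent},
\begin{equation}\label{prob}
\widetilde\qq(E_\ell^c)\le C\ell^{-1/3}\big(H+e^{-c\ell^{1/3}}\big).
\end{equation}
Choose $a=\max(1,1/c)\log(1/H)$ and $\bar\ell=a^3$. Then \eqref{ent} and \eqref{prob} give
\begin{equation}\label{bad}
\ee\big[\|w\|_*^2;E_{\bar\ell}^c\big]\le4a\,\widetilde\qq(E_{\bar\ell}^c)+CH\le CH .
\end{equation}

\emph{Step 2: interpolation.}
Fix $\gamma>0$. Suppose that $\Theta\ge e$, that $\ee X^2\le CH$, and that $[w]_{\gamma,[0,T]\times Q_j}\le\Theta L_j^3X$ on $E_\ell$ for all $j$. Use \eqref{interp} on $[0,T]\times Q_j$ with
$$
\delta=(\Theta L_j^3)^{-1/\gamma},\qquad m=\max(p_1,24/\gamma,\log\Theta).
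$$
Then $\delta^{-4/m}\le e^{4/\gamma}L_j^{1/2}$. So on $E_\ell$,
$$
\|w\|_*\le C\|w\|_{L^m([0,T]\times\rr^3)}+CX .
$$
By \eqref{Lm},
\begin{equation}\label{good}
\ee\big[\|w\|_*^2;E_\ell\big]\le CH(\log\Theta)^2 .
\end{equation}

\emph{Step 3: conclusion.}
By the definition of $E_\ell$, Step 2 always applies with $\gamma=\alpha$, $\Theta=\ell/\sqrt H$ and $X=2\sqrt H$. For $\ell=\bar\ell$ we have $\log\Theta\le C\log(1/H)$. Thus \eqref{bad} and \eqref{good} prove (a).

In case (b), Lemma \ref{holder} allows $\Theta=\ell$ for every $\ell\ge e$. Since $\log\bar\ell\le C\log\log(1/H)$, we obtain the bound on $W_2$.

Finally, let $q<2$. Up to a null set, $\Omega$ is the union of $E_e$ and the sets $E_{e^k}\setminus E_{e^{k-1}}$, $k\ge2$. H\"older's inequality, \eqref{good} and \eqref{prob} give
$$
\ee\|w\|_*^q\le C\sum_{k\ge1}(Hk^2)^{q/2}e^{-(k-1)(1-q/2)/3}\le C_qH^{q/2}.
$$
This is $\mathbf T_q$.
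\end{proof}

\subsection{The proof of Theorem \ref{thmC}}
We work under $\pp$. Let $U$ be the solution with zero initial data. Consider the finite measure
$$
\Pi(ds,dy,dy')=f(y-y')\,G_{T-s,0}(dy)\,G_{T-s,0}(dy')\,ds,\qquad0<s<T,
$$
and the random variable
\begin{align*}
V&=\frac{\varepsilon^2}2\int_0^T\Big(\|\cos(U(s))G_{T-s,0}\|_\HH^2+\|\sin(U(s))G_{T-s,0}\|_\HH^2\Big)ds\\
&=\frac{\varepsilon^2}2\int\cos\big(U(s,y)-U(s,y')\big)\,d\Pi .
\end{align*}

\emph{Step 1: for small $\varepsilon$, $V$ is not almost surely constant.}
Let $U^0=\II1$. We have $\|U(z)\|_4\le C\varepsilon$ and $U/\varepsilon-U^0=\II(\cos U-1)$. Hence $\sup_z\|U(z)/\varepsilon-U^0(z)\|_4\le C\varepsilon$. Writing $|\Pi|$ for the mass of $\Pi$, we deduce that as $\varepsilon\to0$,
$$
\frac4{\varepsilon^4}\Big(\frac{\varepsilon^2}2|\Pi|-V\Big)\longrightarrow\int\big(U^0(s,y)-U^0(s,y')\big)^2d\Pi\quad\text{in }L^1(\Omega).
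$$
The limit is the squared norm of a centred Gaussian element of $L^2(\Pi)$, so it is constant only if it is zero. It is not zero. Indeed, for $y\ne y'$ and small $r>0$, the positivity of $\varphi(0)$ gives
$$
\|G_{r,y}-G_{r,y'}\|_\HH^2\ge cr^{2-\beta}-Cr^2|y-y'|^{-\beta}>0 .
$$

Fix $\varepsilon$ so small that $V$ is not constant. Suppose, for a contradiction, that $\mathbf T_1(C_0)$ holds for the seminorm $\sup_t|g(t,0)|$ and all data in $\mathcal C_c^\infty$.

\emph{Step 2: focusing data.}
Fix $N\ge1$, real numbers $a_1,\dots,a_N$ and times $0<t_1<\dots<t_N<T$. Take $\chi\in\mathcal C_c^\infty((-1,1))$ with $\chi(0)=1$. For small $\delta>0$, put
$$
\psi_\delta(r)=\sum_{k=1}^Na_k\chi\Big(\frac{r-t_k}\delta\Big),\qquad
u_0^\delta(s,y)=\frac{\psi_\delta(s+|y|)-\psi_\delta(s-|y|)}{|y|}.
$$
This is a smooth free wave with data in $\mathcal C_c^\infty$. Let $u^\delta$ be the corresponding solution, and let
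$$
Y^\delta=u^\delta-u_0^\delta=\II\sigma(u_0^\delta+Y^\delta).
$$
The function $g\mapsto\max_k\big(g(t_k,0)-u_0^\delta(t_k,0)\big)$ is $1$-Lipschitz. By \eqref{BG},
\begin{equation}\label{var1}
\Var\big(\max_kY^\delta(t_k,0)\big)\le C_0 .
\end{equation}

The functions $d_\delta(z)=\ee|Y^\delta(z)-U(z)|^2$ are uniformly bounded. With $\lambda_z$ as in \eqref{lambda}, \eqref{K1} gives
$$
d_\delta(z)\le C\int\big(d_\delta+1\wedge|u_0^\delta|^2\big)\,d\lambda_z .
$$
Let $z=(t,x)$ with $x\ne0$. For $\lambda_z$-almost every $(s,y)$ we have $y\ne0$ and $s\pm|y|\notin\{t_1,\dots,t_N\}$, so that $u_0^\delta(s,y)=0$ for small $\delta$. Let $\bar d=\limsup d_\delta$ along a sequence $\delta\to0$. By Fatou's lemma, $\bar d(z)\le C\int\bar d\,d\lambda_z$. Iterating this inequality shows that $\bar d(t,x)=0$ whenever $x\ne0$.

On the backward cone of $(t_k,0)$ we have $|y|=t_k-s$. There $u_0^\delta(s,y)\to a_k/(t_k-s)$ for all but finitely many $s$. By \eqref{K1} and dominated convergence,
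$$
Y^\delta(t_k,0)\longrightarrow\varepsilon\int_0^{t_k}\Big\langle\cos\Big(U(s)+\frac{a_k}{t_k-s}\Big)G_{t_k-s,0},dB_s\Big\rangle\quad\text{in }L^2(\Omega).
$$
Now let all the $t_k$ tend to $T$. By \eqref{K1}, \eqref{K2} and the continuity of $U$, the right side converges in $L^2(\Omega)$ to $X(a_k)$, where
$$
X(a)=\varepsilon\int_0^T\Big\langle\cos\Big(U(s)+\frac a{T-s}\Big)G_{T-s,0},dB_s\Big\rangle .
$$
Thus \eqref{var1} implies
\begin{equation}\label{var2}
\Var\big(\max_{k\le N}X(a_k)\big)\le C_0\qquad\text{for all }N\text{ and }a_1,\dots,a_N .
\end{equation}

\emph{Step 3: a mixed Gaussian limit.}
We claim that as $n\to\infty$, the vector $(X(kn))_{k\le N}$ converges in law to $\sqrt V(\zeta_k)_{k\le N}$. Here the $\zeta_k$ are independent standard normal variables, independent of $V$. We follow the classical argument for stable convergence of martingales; see \cite{JS}.

Fix $\xi\in\rr^N$ and write $\sum_k\xi_kX(kn)=\int_0^T\langle g^n_s,dB_s\rangle$. The integrands $g^n$ are uniformly bounded in $\HH$. Expand the cosines and apply the Riemann--Lebesgue lemma in the variable $1/(T-s)$. Almost surely,
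\begin{equation}\label{RL}
\int_0^T\|g_s^n\|_\HH^2\,ds\to|\xi|^2V,\qquad g^n\to0\ \text{ weakly in }L^2([0,T];\HH).
\end{equation}
Write $M=e^{-|\xi|^2V/2}=\ee M+\int_0^T\langle\phi_s,dB_s\rangle$, and set
$$
\mathcal M^n_t=\exp\Big(i\int_0^t\langle g^n_s,dB_s\rangle+\frac12\int_0^t\|g_s^n\|_\HH^2ds\Big).
$$
These martingales are uniformly bounded, and $\|\mathcal M_t^n-\mathcal M_s^n\|_2\le C_\xi|t-s|^{1/2}$. By It\^o's isometry,
$$
\ee[\mathcal M_T^nM]-\ee M=i\,\ee\int_0^T\mathcal M_s^n\langle g_s^n,\phi_s\rangle\,ds .
$$
Freeze $\mathcal M^n$ on the intervals of a partition of mesh $\eta$. This changes the right side by $O(\sqrt\eta)$, uniformly in $n$. For a fixed partition, the frozen expression tends to $0$ by \eqref{RL} and dominated convergence. Hence $\ee[\mathcal M_T^nM]\to\ee M$. By the first part of \eqref{RL},
$$
\ee\exp\Big(i\sum_k\xi_kX(kn)\Big)\longrightarrow\ee\,e^{-|\xi|^2V/2},
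$$
which proves the claim.

The fourth moments of $X(a)$ are bounded in $a$, so \eqref{var2} passes to the limit. Conditioning on $V$, we obtain
$$
C_0\ge\Var\big(\sqrt V\max_{k\le N}\zeta_k\big)\ge\big(\ee\max_{k\le N}\zeta_k\big)^2\,\Var\sqrt V .
$$
By Step 1, the right side tends to infinity with $N$. This contradiction proves the first assertion. The second follows from $\sup_t|g(t,0)|\le\|g\|_*\le\|g\|_\infty$ and $W_1\le W_2$.\qed

\end{document}
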